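\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\unif}{[\mathrm{unif}]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tK}{\widetilde{K}}

\title{Nearly tight limits of key distribution against non-signalling memory attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The non-signalling principle suffices to distribute a key with exponentially small security error, provided that every measurement takes place in its own isolated device. We determine how much of this security survives when devices are used repeatedly and have memory. Let each party hold $d$ isolated devices, each used $n$ times and returning one bit per use. We prove that for fixed $d$ the smallest composable error of an $\ell$-bit key, $\ell\leq n$, is $(\ell/n)^{d}$ up to powers of $\log n$. The lower bound holds for every protocol whose honest devices are accepted with constant probability, even if they are noiseless and super-quantum. Hence no choice of Bell inequality or of public discussion gives super-polynomial security with a bounded number of devices. The upper bound is attained with noiseless EPR pairs and one fixed chained Bell test.
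\end{abstract}

\section{Introduction}

\subsubsection*{Device independent key distribution}

In device independent key distribution, Alice and Bob create a secret key with devices that were built by their adversary, Eve. Barrett, Hardy and Kent \cite{BHK} showed that this can be done without assuming that Eve obeys quantum theory. It is enough that isolated systems cannot signal each other. Masanes \cite{Mas} and H\"anggi, Renner and Wolf \cite{HRW} then obtained a constant key rate with exponentially small error. Their proofs require a separate isolated device for each measurement.

In a laboratory, a few devices are used many times. A device can then remember what it has seen, and the only constraint between its uses is that the future does not signal the past. Such systems are called time-ordered non-signalling. Against a quantum adversary, memory is compatible with a constant rate and exponentially small error \cite{VV,EAT}. Against a non-signalling adversary, Barrett, Colbeck and Kent \cite{BCK} gave a protocol with one device per party whose error is $O(n^{-1/3})$, where $n$ is the expected number of uses. With $N$ measurement settings their analysis gives an error of order $N/n$, while honest devices pass only if $N$ is at least of order $\sqrt n$. Other parameters therefore do not take it below order $n^{-1/2}$. They asked whether the task can be performed more efficiently and with noise tolerance. We address efficiency.

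\subsubsection*{Privacy amplification}

The usual way to make the error small is privacy amplification (PA), that is, hashing many partially secret bits into fewer, more secret ones. For noisy systems PA fails when each device may signal freely between its own uses \cite{HRW2}, and also under some intermediate constraints \cite{AHT}. Arnon-Friedman and Ta-Shma \cite{AT} treated the time-ordered constraints. For $n$ systems violating a chained Bell inequality they showed that every hash function has a pivotal use, at which Eve can act so as to bias the result by $\Omega(1/n)$. They left two questions. Could a different system allow exponential PA? And can an error as small as $1/n$ be reached at all?

Salwey and Wolf \cite{SW} later strengthened the attack for particular functions, including majority. The entropy of the outputs before hashing was studied by Bourdoncle, Pironio and Ac\'in \cite{BPA} and by Ramanathan, Liu and Wu \cite{RLW}. The limits that we know of concern the hashing of a given system, or particular protocols. They do not exclude a protocol with a better Bell test, secret inputs or a long two-way discussion.

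\subsubsection*{The price of memory}

We answer both questions, up to logarithmic factors, for the task that motivated them, key distribution itself.

First, the $1/n$ barrier applies to all protocols and all systems. Suppose that Alice has $d$ devices, each used $n$ times, and that honest devices are accepted with probability at least $\frac12$. Then the security error is at least $\frac1{12}(2n+1)^{-d}$, whatever the alphabets are. For one-bit outputs and an $\ell$-bit key, $\ell\le n$, it is at least $\frac1{12}(\ell/5dn)^d$ (Theorem \ref{thm:lower}).

Second, for fixed $d$, noiseless EPR pairs reach the error $(\ell/n)^d$ up to powers of $\log n$ (Theorem \ref{thm:upper}). For one bit and one device per party the error is $O(\log^2 n/n)$, with a constant number of settings.

It follows that an error of $2^{-\lambda}$ with polynomially many uses takes $\Theta(\lambda/\log\lambda)$ devices. With a fixed number $d$ of noiseless quantum devices per party and one-bit outputs, the best asymptotic key rate at error $\eps$ is $\eps^{1/d}$, up to a factor $O(\log\log(1/\eps))$ (Theorem \ref{thm:main}).

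On the way we show that exponential PA is possible if Alice and Bob are \emph{promised} a suitable noiseless quantum system (Proposition \ref{prop:xor}). For such a system, the polynomial barrier is the cost of checking the promise.

Our attack combines the pivotal use of \cite{AT} with two older ideas. One is Cleve's argument on coin tossing with a party that stops early \cite{Cleve}. The other is the attack of \cite{BCK}, based on \cite{vanDam}, in which one output of a device unmasks a function of its memory that Eve chooses later. Our protocol uses the chain argument of \cite{BHK,BKP} and the random stopping point of \cite{BCK}, which has a counterpart in coin tossing \cite{MNS}. It combines isolated devices by multiplying dual solutions of linear programs, as in \cite{HRW,Mas}. Its main new ingredient is an amplification step that works inside a single pair of devices with memory.

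\section{Preliminaries}

Logarithms are to base 2, all alphabets are finite, and $C$ denotes an absolute constant that may change between statements.

\subsubsection*{Chained Bell inequalities}

In the chain with parameter $N$ \cite{BC,BKP}, Alice has the settings $0,2,\dots,2N-2$ and Bob has the settings $1,3,\dots,2N-1$. Their outputs are bits $x$ and $y$. For $\mu\in\{1,\dots,2N\}$ let $\mu^A$ be the even number and $\mu^B$ the odd number in $\{\mu-1,\mu\}$. On \emph{edge} $\mu$ the settings are $\mu^A$ and $\mu^B$, where $2N$ is read as $0$. An edge $\mu<2N$ is \emph{violated} if $x\neq y$, and the edge $2N$ is violated if $x=y$. Local systems satisfy
\[
I_N:=\sum_{\mu=1}^{2N}\Pr[\text{edge $\mu$ is violated}]\geq1 .
\]
Let Alice and Bob share an EPR pair $(|00\rangle+|11\rangle)/\sqrt2$, and let $X$ be the bit flip. On setting $j$ Alice measures in the basis $\{e^{\mathrm{i}\pi jX/4N}|x\rangle\}_x$, and on setting $j$ Bob measures in its complex conjugate. Each edge is then violated with probability $\sin^2(\pi/4N)$. As in \cite{AMP}, we also give Bob the setting $0$. On the settings $(0,0)$ the outputs are always equal.

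\subsubsection*{Non-signalling systems and adversaries}

Write $u,x$ for all the inputs and outputs of Alice's devices, and $v,y$ for those of Bob's.

\begin{defn}[Systems and extensions]\label{def:system}
A function $P(x,y|u,v)$ is \emph{time-ordered} if the following holds for every device and every $i\geq1$: the sum of $P$ over the outputs of that device in uses $i,i+1,\dots$ does not depend on the inputs of that device in those uses. A \emph{system} is a time-ordered conditional probability distribution. An \emph{extension} of a system $P$ is a function $Q(x,y,z|u,v,w)\geq0$ which is time-ordered for every fixed $(z,w)$ and satisfies $\sum_zQ=P$ for every $w$.
\end{defn}

Here $w$ is Eve's input and $z$ is her output. With one device per party this is the model of \cite{AT}. The devices stay isolated from each other and from the public channel, and they are not used again after the protocol.

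\subsubsection*{Protocols and their security}

Alice and Bob have private randomness and an authenticated public channel. They may interleave messages and device uses in any way, choose inputs adaptively, and keep any of them secret. In Theorem \ref{thm:lower} we also allow them a uniform shared secret $\sigma\in\{0,1\}^s$; elsewhere $s=0$. The transcript $t$ determines whether they accept, in which case they output keys $K_A,K_B\in\{0,1\}^\ell$.

Multiply the conditional probabilities of the steps of an execution. The factors that belong to the devices multiply to $Q$, in whatever order the devices are used. So an execution with keys $\kappa,\kappa'$ has probability
\begin{equation}\label{eq:law}
2^{-s}\,\mathcal A(\sigma,t,\kappa,u,x)\,\mathcal B(\sigma,t,\kappa',v,y)\,Q(x,y,z|u,v,w),
\end{equation}
where $\mathcal A,\mathcal B\geq0$ depend only on the protocol. Our attack uses nothing else about the protocol.

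\begin{defn}[Security]\label{def:security}
A protocol is \emph{$\eps$-secure} if for every system and every extension of it, $\Pr[\text{accept},K_A\neq K_B]\leq\eps$ (correctness) and
\begin{equation}\label{eq:secrecy}
\frac12\sum_{t\text{ accepting}}\ \sum_{\kappa}\max_w\sum_z\Bigl|\Pr[t,K_A=\kappa,z|w]-2^{-\ell}\Pr[t,z|w]\Bigr|\leq\eps\qquad\text{(secrecy)}.
\end{equation}
\end{defn}

Up to a factor of 2 this is the composable definition used in \cite{BCK}. The distinguisher sees the transcript and either the real key or an ideal one, and then operates Eve's system.

For a function $\phi(\kappa,z,w)$ define the norm
\[
\|\phi\|=\sum_\kappa\max_w\sum_z|\phi(\kappa,z,w)| .
\]
It is invariant under permutations of $\kappa$. Fix the inputs of the devices and let $K$ be a $g$-bit function of their outputs. We write $[K]$ for the function $\Pr[K=\kappa,z|w]$. Its ideal version is $\unif=2^{-g}\Pr[z|w]$, which is the average of $[K\oplus\xi]$ over $\xi\in\{0,1\}^g$. We use three facts.
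\begin{enumerate}
\item[(F1)] If $K$ depends only on one party's outputs, then $[K]$ does not depend on the other party's inputs. This is the case $i=1$ of Definition \ref{def:system}.
\item[(F2)] $\|[K]-[\tK]\|\leq2\Pr[K\neq\tK]$. Indeed, for every $w$ the term of $\kappa$ is at most $\Pr[K=\kappa\neq\tK]+\Pr[\tK=\kappa\neq K]$. In particular $\|[K]-\unif\|\le2$.
\item[(F3)] Let $o$ record the inputs and outputs of some initial uses. The probability of those outputs depends neither on later inputs nor on $w$. Dividing $Q$ by it therefore gives an extension of a system for the remaining uses. Writing $[K]_o$ for the conditional object, we have $[K]=\E_o[K]_o$.
\end{enumerate}

\section{Main result}

We describe the attack first and the protocol second. The proofs of the three lemmas are in the appendices.

\subsubsection*{The attack}

Take a protocol and a system $P$ that it accepts with probability $p$. Suppose for now that Alice has one device and that the key is one bit. Let $p(j)$ be the acceptance probability when her device follows $P$ for $j$ uses and then \emph{dies}, meaning that it outputs only zeros. A device that is dead from the start cannot produce a key, so $p(0)$ is small, while $p(n)=p$. Hence some use $j$ is pivotal: $p(j)-p(j-1)$ is at least of order $p/n$.

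Eve lets a fair coin $c$ decide whether the device dies just after use $j$ or just before it. Once the device is dead, Alice and Bob have no new source of shared secrets. If their keys agree, the key must therefore be essentially a function of the transcript and of the device's memory at use $j$. Eve's system outputs this function XORed with $c$. This is not signalling, since $c$ hides the value until the output of use $j$ is available. But Alice and Bob are more likely to accept for one value of $c$ than for the other. Their acceptance partly reveals $c$, and with it the key.

With $d$ devices, each device needs its own coin, and the difference $p(j)-p(j-1)$ becomes a mixed difference of order $d$. With a long key, a coin may control $r$ consecutive uses, because Eve only has to confine the key to a list.

Formally, let each of Alice's $d$ devices be used $n$ times (add dummy uses if needed), with outputs in $\{0,1\}^b$, and let $\ell>s$. Put
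\[
r=\Bigl\lceil\frac{\ell-s}{bd}\Bigr\rceil,\qquad J=\lceil n/r\rceil,\qquad n_k=\min(kr,n)\quad(0\le k\le J).
\]
For $j\in\{0,\dots,J\}^d$ let $P^j$ be the system $P$ in which Alice's device $a$ dies after $n_{j_a}$ uses, for every $a$. Let $p(j)$ be its acceptance probability. Define $S(j)=\{a:j_a>0\}$ and
\[
\Delta(j)=\sum_{c\in\{0,1\}^{S(j)}}(-1)^{|c|}\,p(j-c),
\]
where $|c|$ is the Hamming weight and $c_a=0$ for $a\notin S(j)$.

\begin{lem}\label{lem:attack}
If the protocol is $\eps$-secure, then $\Delta(j)\leq6\cdot2^{|S(j)|}\,\eps$ for every $j$.
\end{lem}

The strategy behind Lemma \ref{lem:attack} is defined and analysed in Appendix \ref{app:attack}.

\begin{thm}\label{thm:lower}
Consider an $\eps$-secure protocol that turns $s\ge0$ shared secret bits into a key of $\ell>s$ bits. Let Alice have $d$ devices, each used at most $n$ times with $b$-bit outputs, and let Bob have any number of devices. If some system is accepted with probability $p$, then
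\[
\eps\;\geq\;\frac{p}{6\,(2\lceil n/r\rceil+1)^d}\;\geq\;\frac{p}{6\,(2n+1)^d},\qquad r=\Bigl\lceil\frac{\ell-s}{bd}\Bigr\rceil .
\]
In particular, for $b=1$ and $s=0$ we have $\eps\geq\frac p6\bigl(\frac{\min(\ell,n)}{5dn}\bigr)^d$.
\end{thm}

\begin{proof}
The sum of $\Delta(j)$ over all $j$ telescopes in each coordinate, so
\[
p=p(J,\dots,J)=\sum_j\Delta(j)\leq6\eps\sum_j2^{|S(j)|}=6\eps\,(2J+1)^d .
\]
For $b=1$ and $s=0$ we have $2J+1\leq2dn/\ell+3\leq5dn/\min(\ell,n)$.
\end{proof}

The attack never touches Bob's devices, so trusting them does not help. Unlike the attack of \cite{AT}, it changes the statistics that Alice and Bob see. In key distribution Eve is free to do this, and the risk of an abort is already counted in \eqref{eq:secrecy}.

\subsubsection*{Amplification inside one pair of devices}

To match Theorem \ref{thm:lower} we need a form of PA that survives memory. The idea is easiest to see when the system is promised. If Alice and Bob are certain to agree on the later bits, then either of them can compute the XOR of those bits. This XOR can therefore be carried all the way around the chain of the first use.

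\begin{prop}\label{prop:xor}
Let a single-use system have chain value $I_N$ and give equal outputs with certainty on the settings $(0,0)$. Let one pair of devices behave as $n$ independent copies of it, and let $K=x_1\oplus\dots\oplus x_n$ on the all-zero settings. Then $\|[K]-\unif\|\leq I_N^{\,n}$ for every extension in the sense of Definition \ref{def:system}.
\end{prop}

\begin{proof}
The claim is equivalent to $\|[K]-[K\oplus1]\|\leq2I_N^{\,n}$, which holds for $n=0$. Keep the settings $(0,0)$ in uses $2,\dots,n$, and let $K'$ and $\tK'$ be the XORs of Alice's and of Bob's outputs in these uses. Then $K'=\tK'$ always. Run the first use on edge $\mu$ and put
\[
K_\mu=x_1\oplus K'\oplus\one[\mu=2N],\qquad \tK_\mu=y_1\oplus\tK' .
\]
By (F1), $[\tK_\mu]=[\tK_{\mu+1}]$ for odd $\mu$ and $[K_\mu]=[K_{\mu+1}]$ for even $\mu<2N$. Likewise $[K_1]=[K]$ and $[K_{2N}]=[K\oplus1]$. Therefore
\[
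\|[K]-[K\oplus1]\|\leq\sum_{\mu=1}^{2N}\|[K_\mu]-[\tK_\mu]\| .
\]
Condition each term on the record $o$ of the first use. If the edge is not violated, then $K_\mu=\tK_\mu$. Otherwise the conditional distance is $\|[K']_o-[K'\oplus1]_o\|$, which is at most $2I_N^{\,n-1}$ by (F3) and induction. Summing over $\mu$ gives $2I_N^{\,n}$.
\end{proof}

For EPR pairs and $N=2$ the bound is $(2-\sqrt2)^n$. This does not conflict with \cite{AT}. That attack shifts Alice's output while leaving Bob's alone, which the perfectly correlated settings forbid.

In a protocol there is no promise, and $n$ uses can only show that a test fails with probability $q$ of order $1/n$. We therefore need an error that is \emph{linear} in $q$, with a coefficient that does not grow with the amount of amplification.

\begin{defn}[Block]
A \emph{block} is a procedure for one pair of devices. A public random string $\omega$ fixes all the inputs, a test on the outputs, and two $g$-bit keys: a function $K$ of Alice's outputs and a function $\tK$ of Bob's. We require that $K=\tK$ whenever the outputs pass the test. Put
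\[
q=\Pr[\text{the outputs fail the test}],\qquad D=\E_\omega\|[K]-\unif\| .
\]
It is an \emph{$(A,\eta)$-block} if $D\leq Aq+\eta$ for every system and every extension.
\end{defn}

Note that $D$ is not conditioned on passing. A block is either tested or used for the key, never both.

\begin{lem}\label{lem:block}
Let $g,k,M\geq1$ and $N_1,\dots,N_k\geq16$ be integers with $16N_{i+1}\leq N_i^2$ for $i<k$. There is a $(16N_1,\eta)$-block with $g$-bit keys, made of $k(2M+g)$ uses with one-bit outputs, where
\[
\eta=2\prod_{i=1}^k\frac8{N_i}+2^{2-M}.
\]
On suitable devices that share one EPR pair per use, $K=\tK$ always, and the test fails with probability at most $\sum_ie^{-M/(18N_i^2)}$. If $g=1$, each use can be taken to be a measurement of one fresh pair, with a setting of one of the chains $N_i$ or the setting $0$.
\end{lem}

The block is built in Appendix \ref{app:block}. It follows the proof of Proposition \ref{prop:xor}, but hides the moving edge among many decoy edges. The test bounds the fraction of violated edges, and the devices cannot tell which edge is moving. So on every passing record, however Eve arranged it, the moving edge is unlikely to be violated.

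\subsubsection*{From blocks to a key}

Given a block with $g$-bit keys and integers $m\geq1$ and $0\le\nu<g$, the protocol for $d$ pairs of devices is as follows.
\begin{enumerate}
\item On each pair, independently, run $m$ copies of the block one after the other. Choose $i\in\{1,\dots,m\}$ uniformly in public. Publish the outputs of the copies before $i$ and abort if one of them fails its test. Keep the keys of copy $i$ and discard the later outputs.
\item Each party XORs its $d$ keys and multiplies the result by a public, uniformly random, invertible $g\times g$ matrix over $\mathbb F_2$.
\item Alice publishes the first $\nu$ bits of her string. Bob announces an abort if they differ from his. Otherwise the remaining $\ell=g-\nu$ bits are the key.
\end{enumerate}

\begin{lem}\label{lem:protocol}
Suppose that we are given an $(A,\eta)$-block.
\begin{enumerate}
\item[(i)] Running $k$ independent copies of it in sequence, concatenating their keys and requiring all their tests to pass, gives an $(A+2,k\eta)$-block.
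\item[(ii)] For $d=1$, step 1 alone has correctness error at most $1/m$ and secrecy error at most $A/m+\eta$.
\item[(iii)] The full protocol has correctness error at most $2^{-\nu}$ and secrecy error at most $\bigl(\frac{A+4}m+\eta\bigr)^d$.
\end{enumerate}
\end{lem}

This is proved in Appendix \ref{app:protocol}. It remains to choose the parameters.

\begin{thm}\label{thm:upper}
The following protocols exist. In each of them a party has $d$ devices, used at most $n$ times each with one-bit outputs, and the key has $\ell$ bits.
\begin{enumerate}
\item[(a)] For all $d,\ell\ge1$ and $n\geq2$, an $\eps$-secure protocol with
\[
\eps=\Bigl(\frac{C(\ell+d\log n)\log^2n}{n}\Bigr)^{d}.
\]
The honest devices measure one noiseless EPR pair per use, have at most 17 settings, and are rejected with probability at most $d/n^2$.
\item[(b)] For all $d\ge1$, integers $m\geq4$, $\gamma>0$ and sufficiently large $\ell$ (depending on $d,m,\gamma$), a $(522/m)^d$-secure protocol with $n\leq2\ell m\lceil\log\log m\rceil$. The honest devices take long inputs, measure noiseless EPR pairs jointly, and are rejected with probability at most $\gamma$.
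\item[(c)] For all $d,\ell\ge1$ and $n\geq2$, a $(C(\ell+d\log n)/n)^d$-secure protocol that always accepts perfect Popescu--Rohrlich boxes \cite{PR}.
\end{enumerate}
For $d=1$ the term $d\log n$ can be omitted in (a) and (c).
\end{thm}

\begin{proof}
(a) Apply Lemma \ref{lem:block} with one-bit keys, all $N_i=16$, $k=\lceil\log n\rceil$ and $M=\lceil3\cdot18\cdot16^2\ln n\rceil$. This gives a $(256,6/n)$-block of $T=k(2M+1)=O(\log^2n)$ uses, which honest devices fail with probability at most $kn^{-3}$. Let $\nu=d\lceil\log n\rceil$ and $g=\ell+\nu$. Concatenating $g$ copies gives a $(258,6g/n)$-block. Run the protocol with $m=\lfloor n/(gT)\rfloor$. We may assume $m\geq1$, since otherwise the claimed error exceeds 1. The correctness error is at most $n^{-d}$, and the secrecy error is at most $(262/m+6g/n)^d\leq(530\,gT/n)^d$. Honest devices are rejected with probability at most $dmgk\,n^{-3}\leq d/n^2$.

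(b) Take $k=\lceil\log\log m\rceil$ and $N_i=16\cdot2^{2^{i-1}}$. Then $16N_{i+1}=N_i^2$ and $\prod_i(8/N_i)\leq2^{-2^k}\leq1/m$. Choose $M\geq\log m$ so that $dmk\,e^{-M/(18N_k^2)}\leq\gamma$. With $\nu=d\lceil\log m\rceil$ and $g=\ell+\nu$, Lemma \ref{lem:block} gives a $(512,6/m)$-block, and Lemma \ref{lem:protocol} gives the stated error. Each device is used $mk(2M+\nu+\ell)$ times, which is at most $2\ell mk$ once $\ell\geq2M+\nu$.

(c) Make one use with uniform input bits $u,v$. Put $K=x$ and $\tK=y\oplus uv$, and test whether $K=\tK$. The four input pairs form a cycle with one sign change. Going around it with (F1) and (F2) gives $\|[K]-[K\oplus1]\|\leq2\cdot4q$, so this is a $(4,0)$-block. Continue as in (a) with $T=1$.

For $d=1$, take $g=\ell$ and use Lemma \ref{lem:protocol}(ii).
\end{proof}

Call a protocol \emph{admissible} if it has one-bit outputs, uses no shared secret, and accepts some quantum devices with probability at least $\frac12$. Let $\eps^*(d,n,\ell)$ be the infimum of the errors of admissible protocols with $d$ devices per party, at most $n$ uses per device and an $\ell$-bit key. Let $\mathcal R_d(\eps)$ be the limit superior, as $n\to\infty$, of the largest rate $\ell/n$ of such a protocol that is $\eps$-secure.

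\begin{thm}\label{thm:main}
For all $d\geq1$, $n\geq2d$ and $1\leq\ell\leq n$,
\[
\frac1{12}\Bigl(\frac{\ell}{5dn}\Bigr)^d\;\leq\;\eps^*(d,n,\ell)\;\leq\;\Bigl(\frac{Cd\,\ell\log^3n}{n}\Bigr)^d .
\]
For fixed $d$ and $\eps\to0$,
\[
\Omega\Bigl(\frac{\eps^{1/d}}{\log\log(1/\eps)}\Bigr)\leq\mathcal R_d(\eps)\leq O\bigl(\eps^{1/d}\bigr).
\]
For an admissible protocol that distributes one bit with error $2^{-\lambda}$ and $\mathrm{poly}(\lambda)$ uses, $\Theta(\lambda/\log\lambda)$ devices per party are necessary and sufficient.
\end{thm}

\begin{proof}
All three impossibility statements follow from Theorem \ref{thm:lower} with $p\geq\frac12$. The upper bound on $\eps^*$ is Theorem \ref{thm:upper}(a), since $\ell+d\log n\leq2d\ell\log n$. The rate is attained by Theorem \ref{thm:upper}(b) with $m=\lceil522\,\eps^{-1/d}\rceil$. Finally, for $n=\lambda^3$, $d=\lceil\lambda/\log\lambda\rceil$ and large $\lambda$, we get $\eps^*(d,n,1)<\lambda^{-d}\leq2^{-\lambda}$.
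\end{proof}

\subsubsection*{Concluding remarks and open questions}

Against a non-signalling adversary, each isolated device with memory is worth one factor of about $\ell/n$ in the security error, and no protocol gets much more out of it. One device per party suffices for exponential security against quantum adversaries \cite{VV,EAT}. That conclusion therefore cannot be derived from the time-ordered non-signalling constraints alone.

Some questions are not settled here. For fixed $d$ and $\log n\le\ell\le n$, Theorem \ref{thm:upper}(c) shows that our lower bound is tight up to a constant when the honest devices may be super-quantum. We do not know whether quantum devices must lose the remaining logarithmic factors, and in particular the factor $\log\log(1/\eps)$ in the rate. Our protocols also rely on perfect agreement on the key settings, and we make no claim about the optimal error under constant noise. Finally, we have not determined the best hash function for the particular system of \cite{AT}, which has no perfectly correlated settings.

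\appendix

\section{Formal definition of the strategy and proof of Lemma \ref{lem:attack}}\label{app:attack}

Fix $j$ and write $S=S(j)$. We describe $P^{j-c}$ by drawing internal outputs $(\tilde x,y)$ from $P$ and showing Alice the string $x=\mathrm{cut}_c(\tilde x)$. In this string the outputs of device $a$ after use $n_{j_a-c_a}$ are set to zero. The \emph{pivotal use} of device $a$ is $i_a=n_{j_a-1}+1$ for $a\in S$, and $i_a=0$ otherwise. The \emph{memory}
\[
h=(u_\leq,\tilde x_\leq)
\]
consists of the inputs and internal outputs of uses $1,\dots,i_a$ of every device $a$. We write $\Pr_c$ for the law \eqref{eq:law} of an execution on $P^{j-c}$, with $h$ recorded as well.

\paragraph{Step 1: the memory confines the key to a list.}
Let $\rho=bd(r-1)$. By the choice of $r$ we have $s+\rho\leq\ell-1$. For given $(\sigma,t,h)$ define
\[
\beta(\kappa)=\sum_{v,y}\mathcal B(\sigma,t,\kappa,v,y)\,P(\tilde x_\leq,y|u_\leq,v).
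\]
The marginal of $P$ used here is well defined because $P$ is time-ordered. Let $\mathcal K(\sigma,t,h)$ consist of $2^\rho$ keys with the largest values of $\beta$. This list does not depend on $c$. We claim that for every $c$,
\begin{equation}\label{eq:list}
{\Pr}_c[\text{accept},\ K_A\notin\mathcal K(\sigma,t,h)]\leq2\eps .
\end{equation}

Modify $P^{j-c}$ as follows. Each output of Alice that comes after the pivotal use of its device and before the death of that device is replaced by a fresh uniform symbol. The result is again a system. Denote the corresponding law by $\Pr'_c$. At most $\rho$ bits were replaced, and the probability of $(\tilde x_\leq,y)$ together with given values of these bits was at most $P(\tilde x_\leq,y|u_\leq,v)$. Hence $\Pr_c\leq2^\rho\Pr'_c$ pointwise.

In the modified system, $x$ is generated from $\tilde x_\leq$ alone. Summing \eqref{eq:law} over $x$, $v$, $y$ and Alice's inputs outside $h$ therefore gives a product,
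\[
{\Pr}'_c[\sigma,t,h,K_A=\kappa,K_B=\kappa']=\alpha(\kappa)\,\beta(\kappa'),
\]
where $\alpha\geq0$ depends on $(c,\sigma,t,h)$. If $\kappa\notin\mathcal K(\sigma,t,h)$, then $2^\rho\beta(\kappa)\leq\sum_{\kappa'\neq\kappa}\beta(\kappa')$. With outer sums over $\sigma$, $h$ and accepting $t$, we obtain
\begin{align*}
{\Pr}_c[\text{accept},\ K_A=K_B\notin\mathcal K(\sigma,t,h)]
&\leq\sum_{\sigma,t,h}\ \sum_{\kappa\notin\mathcal K(\sigma,t,h)}2^\rho\alpha(\kappa)\beta(\kappa)\\
&\leq\sum_{\sigma,t,h}\ \sum_{\kappa\neq\kappa'}\alpha(\kappa)\beta(\kappa')
={\Pr}'_c[\text{accept},\ K_A\neq K_B].
\end{align*}
This is at most $\eps$, by correctness on the modified system. Adding $\Pr_c[\text{accept},K_A\neq K_B]\leq\eps$ proves \eqref{eq:list}.

\paragraph{Step 2: Eve's system.}
Choose a set $\mathcal K(t,h)$ of exactly $2^{\ell-1}$ keys that contains $\mathcal K(\sigma,t,h)$ for all $\sigma$. Eve's input is a pair $w=(t,\kappa)$ and her output is $z\in\{\pm1\}$. Let $\theta_w(h)=1$ if $\kappa\in\mathcal K(t,h)$ and $\theta_w(h)=-1$ otherwise. Define
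\[
Q(x,y,z|u,v,w)=2^{-|S|}\sum_{c\in\{0,1\}^S}\ \sum_{\tilde x}P(\tilde x,y|u,v)\,\one[x=\mathrm{cut}_c(\tilde x)]\,\frac{1+z(-1)^{|c|}\theta_w(h)}2 .
\]
This is non-negative, and for every $w$ its sum over $z$ is the system $2^{-|S|}\sum_cP^{j-c}$.

We check that $Q$ is time-ordered for fixed $(z,w)$. Bob's variables occur only in $P$, so the conditions for his devices are inherited. Now take Alice's device $a$ and sum over its outputs in uses $i,i+1,\dots$. There are two cases.
\begin{itemize}
\item Let $i>i_a$. Then $h$ contains nothing from these uses, and the summation removes their internal outputs from the indicator. Their inputs and internal outputs now occur only in $P$, and the condition follows from that of $P$.
\item Let $i\leq i_a$. Then $a\in S$, and the remaining outputs of device $a$ lie among its first $n_{j_a-1}$ uses, where $c_a$ has no effect. The terms containing $z$ therefore cancel between $c_a=0$ and $c_a=1$. What remains is half of the corresponding marginal of the system $2^{-|S|}\sum_cP^{j-c}$, which satisfies the condition.
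\end{itemize}
So $Q$ is an extension.

\paragraph{Step 3: Eve's advantage.}
In \eqref{eq:secrecy} choose $w=(t,\kappa)$, and bound each absolute value from below by $z$ times its argument. The terms of the ideal key sum to zero, because $\sum_\kappa\theta_{(t,\kappa)}(h)=0$ for all $t$ and $h$. The terms of the real key give
\begin{align*}
2\eps&\geq2^{-|S|}\sum_c(-1)^{|c|}\Bigl(p(j-c)-2\,{\Pr}_c[\text{accept},\ K_A\notin\mathcal K(t,h)]\Bigr)\\
&\geq2^{-|S|}\Delta(j)-4\eps ,
\end{align*}
by \eqref{eq:list}. This proves Lemma \ref{lem:attack}.\qed

\medskip
For $\ell=1$ we have $\theta_{(t,1)}=-\theta_{(t,0)}$. In this case Eve needs only the transcript as her input, and her output is a guess of the key.

\section{Proof of Lemma \ref{lem:block}}\label{app:block}

The block consists of $k$ stages. We define a stage, check it on honest devices, and then show what it does to a block that follows it.

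\paragraph{A stage.}
A stage with parameter $N$ has $L=2M+g$ uses, so its outputs are strings $x,y\in\mathbb F_2^L$. Its public randomness consists of three independent parts.
\begin{itemize}
\item An ordered basis $f_1,\dots,f_L$ of $\mathbb F_2^L$. If $g=1$, it is a uniformly random ordering of the standard basis. If $g>1$, it is uniform among all ordered bases.
\item A number $R\in\{M,\dots,2M\}$, with $\Pr[R=M+i]=2^{-i-1}$ for $0\leq i<M$ and $\Pr[R=2M]=2^{-M}$. Thus
\begin{equation}\label{eq:shift}
\Pr[R=i-1]\leq2\Pr[R=i]\qquad(M<i\leq2M).
\end{equation}
\item Independent uniform edges $\mu_1,\dots,\mu_{2M}\in\{1,\dots,2N\}$.
\end{itemize}
The \emph{links} of the stage form the unordered set $\Lambda=\{(f_i,\mu_i):i\leq R\}$. For any set $\Lambda$ of links with linearly independent vectors, the inputs of Alice and Bob are
\[
u(\Lambda)=\{(f,\mu^A):(f,\mu)\in\Lambda,\ \mu^A\notin\{0,2N\}\},\qquad
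v(\Lambda)=\{(f,\mu^B):(f,\mu)\in\Lambda\}.
\]
If $g=1$, use $i$ of a device receives the setting that its set attaches to the $i$-th standard basis vector, or $0$ if there is none. If $g>1$, the device receives its whole set in the first use and a dummy input in the others.

The outputs \emph{pass} if there is a subset $F\subseteq\Lambda$ with
\begin{equation}\label{eq:test}
x\oplus y\oplus\bigoplus_{(f,2N)\in\Lambda}f=\bigoplus_{(f,\mu)\in F}f\qquad\text{and}\qquad|F|\leq|\Lambda|/N^2 .
\end{equation}
By linear independence $F$ is unique. It is the set of violated links.

Let $H:\mathbb F_2^L\to\mathbb F_2^g$ give the last $g$ coordinates of a vector in the basis $f_1,\dots,f_L$. The keys of the stage are $Hx$ and $Hy$. Since $H$ vanishes on $f_1,\dots,f_{2M}$, they agree whenever the equation in \eqref{eq:test} holds for some $F$.

\paragraph{Honest devices.}
Let $X_f|x\rangle=|x\oplus f\rangle$. These operators commute. For an input set $u$ put $W(u)=\prod_{(f,j)\in u}e^{\mathrm i\pi jX_f/4N}$. The devices share $L$ EPR pairs. Alice's device measures in the basis $\{W(u)|x\rangle\}_x$, and Bob's in the complex conjugate of $\{W(v)|y\rangle\}_y$. For $g=1$ these are the single-pair measurements of Section 2. The probability of $(x,y)$ is $2^{-L}|\langle x|W(u)^\dagger W(v)|y\rangle|^2$, and
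\[
W(u)^\dagger W(v)=\prod_{(f,\mu)\in\Lambda}\bigl(\cos\varphi_\mu+\mathrm i\sin\varphi_\mu\,X_f\bigr),
\]
where $\varphi_\mu=\pm\frac\pi{4N}$ for $\mu<2N$ and $\varphi_{2N}=\frac\pi2-\frac\pi{4N}$. Different terms in the expansion of this product shift by different vectors. So the equation in \eqref{eq:test} always holds, and each link belongs to $F$ independently with probability $\sin^2\frac\pi{4N}\leq\frac2{3N^2}$.

By the Chernoff bound, a sum of independent indicators with mean at most $\zeta$ exceeds $\frac32\zeta$ with probability at most $e^{-\zeta/12}$. Taking $\zeta=2R/(3N^2)$, the stage fails with probability at most $e^{-M/(18N^2)}$.

\paragraph{Adding a stage in front of a block.}
Take an $(A',\eta')$-block with $g$-bit keys $K',\tK'$ and randomness $\omega'$. Run a stage before it. Define
\[
K=Hx\oplus K',\qquad\tK=Hy\oplus\tK',
\]
and let the new test require that both parts pass. We claim that this is an $(A,\eta)$-block with
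\begin{equation}\label{eq:recursion}
A=8N+\frac{8A'}N,\qquad\eta=\frac{8\eta'}N+2^{1-M}.
\end{equation}

Fix a system and an extension. For a record $o=(\Lambda,x,y)$ of the stage, let $q_o$ and $D_o$ be the quantities of the old block on the conditional extension. They depend on $o$ alone, and not on $H$ or on the order of the links. By (F3) and the definition of the new test,
\begin{equation}\label{eq:cond}
D_o\leq A'q_o+\eta',\qquad q=\E_o\bigl[\one_{\rm fail}+\one_{\rm pass}\,q_o\bigr],
\end{equation}
where ``fail'' and ``pass'' refer to the stage.

The event $R=2M$ contributes at most $2^{1-M}$ to $D$. Now fix all the public randomness, with $R<2M$. For a non-zero $\xi\in\mathbb F_2^g$ let $f^*=\sum_{i=1}^g\xi_if_{2M+i}$, so that $Hf^*=\xi$. For the analysis only, consider running the stage with one more link,
\[
\Lambda_\mu=\Lambda\cup\{(f^*,\mu)\},\qquad\mu=1,\dots,2N,
\]
and with the same map $H$. In this run put
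\[
K_\mu=Hx\oplus K'\oplus\one[\mu=2N]\,\xi,\qquad\tK_\mu=Hy\oplus\tK' .
\]
We have $v(\Lambda_\mu)=v(\Lambda_{\mu+1})$ for odd $\mu$, and $u(\Lambda_\mu)=u(\Lambda_{\mu+1})$ for even $\mu<2N$. Also $u(\Lambda_1)=u(\Lambda_{2N})=u(\Lambda)$. As in Proposition \ref{prop:xor}, (F1) and the triangle inequality give $\|[K]-[K\oplus\xi]\|\leq\sum_\mu\|[K_\mu]-[\tK_\mu]\|$. Since $\unif$ is the average of all shifts of $[K]$, it follows that
\begin{equation}\label{eq:walk}
\|[K]-\unif\|\leq2N\,\E_{\xi,\mu}\|[K_\mu]-[\tK_\mu]\|,
\end{equation}
where $\xi\neq0$ and $\mu$ are uniform.

Condition the right-hand side on $o=(\Lambda_\mu,x,y)$, whose law does not depend on $\omega'$. If $o$ fails the test for $\Lambda_\mu$, bound the conditional distance by 2. If it passes, apply $H$ to \eqref{eq:test}. This gives
\[
Hx\oplus\one[\mu=2N]\,\xi\oplus Hy=\one[(f^*,\mu)\in F]\,\xi .
\]
By the shift invariance of the norm,
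\[
\|[K_\mu]_o-[\tK_\mu]_o\|\leq\|[K']_o-[\tK']_o\|+\one[(f^*,\mu)\in F]\,\|[K'\oplus\xi]_o-[K']_o\| .
\]
Average over $\omega'$. The first term becomes at most $2q_o$, by (F2) and because $K'=\tK'$ when the old block passes. The last norm becomes at most $2D_o$, because $\unif_o$ is invariant under shifts.

Next average over the basis, the edges, $\xi$ and $\mu$, with $R$ fixed. The tuple $(f_1,\dots,f_R,f^*)$ is uniform among tuples of distinct standard basis vectors if $g=1$, and among linearly independent tuples if $g>1$. The $R+1$ edges are uniform and independent of each other and of the vectors. This has two consequences. First, $\Lambda_\mu$ is distributed as the link set of an ordinary stage with $R+1$ links. Second, given $\Lambda_\mu$, the added link is a uniformly random element of it. This remains true given $o$, because the inputs of the devices are functions of the unordered set. So on a passing record, the added link lies in $F$ with probability at most $1/N^2$.

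Finally average over $R<2M$. By \eqref{eq:shift}, the resulting weight of each record is at most twice its probability in an ordinary stage. With $\E_o$ taken over an ordinary stage, \eqref{eq:walk} and \eqref{eq:cond} give
\begin{align*}
D&\leq2^{1-M}+4N\,\E_o\Bigl[2\cdot\one_{\rm fail}+\one_{\rm pass}\Bigl(2q_o+\frac{2D_o}{N^2}\Bigr)\Bigr]\\
&\leq2^{1-M}+8Nq+\frac8N\,(A'q+\eta').
\end{align*}
This proves \eqref{eq:recursion}.

\paragraph{The whole block.}
The empty block has keys $K=\tK=0$ and a test that always passes. It is a $(0,2)$-block. Add stages in front of it with parameters $N_k,N_{k-1},\dots,N_1$, in this order. After the stage $N_i$ has been added, the coefficient is at most $16N_i$. This is clear for $i=k$, and for $i<k$ it follows from
\[
8N_i+\frac{8\cdot16N_{i+1}}{N_i}\leq16N_i .
\]
Since $8/N_i\leq\frac12$, the terms $2^{1-M}$ in \eqref{eq:recursion} add up to at most $2^{2-M}$, which gives the stated $\eta$. The bound for honest devices is a union bound over the stages.\qed

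\section{Proof of Lemma \ref{lem:protocol}}\label{app:protocol}

\paragraph{Part (i).}
We use induction on $k$. Let $K_1$ be the key of the first copy, $q_1$ its failure probability and $o$ its record. Let $K'$ be the concatenation of the other keys, and let $q_o,D_o$ refer to the other copies given $o$. First replace $K'$ by an ideal key. Since $K_1$ is fixed by $o$, this costs at most $\E_oD_o$ in norm, on average over the public randomness. Then replace $K_1$ by an ideal key, which costs at most $Aq_1+\eta$. Use $D_o\leq2$ when $o$ fails and the induction hypothesis when it passes:
\[
D\leq Aq_1+\eta+2q_1+\E_o\bigl[\one_{\rm pass}\bigl((A+2)q_o+(k-1)\eta\bigr)\bigr]\leq(A+2)q+k\eta .
\]

\paragraph{Part (ii).}
Let $\pi_i$ be the probability that copy $i$ is the first whose outputs fail the test. Then $\sum_i\pi_i\leq1$. If copy $i$ is chosen, acceptance with different keys implies this event. So the correctness error is at most $1/m$.

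For an accepting transcript $t$ let
\[
\phi_t(\kappa,z,w)=\Pr[t,K=\kappa,z|w]-2^{-g}\Pr[t,z|w].
\]
The inputs of the copies after $i$ have no effect on the joint law of $z$ and the outputs of copies $1,\dots,i$. Conditioning on the copies before $i$ and applying the block property to copy $i$, we get
\begin{equation}\label{eq:single}
\sum_{t\text{ accepting}}\|\phi_t\|\leq\frac1m\sum_{i=1}^m(A\pi_i+\eta)\leq\frac Am+\eta .
\end{equation}

\paragraph{Part (iii).}
Suppose that the XORed strings of Alice and Bob differ. The random matrix maps their difference to a uniform non-zero vector, whose first $\nu$ bits vanish with probability at most $2^{-\nu}$. This proves correctness. We prove secrecy in four steps.

\emph{Revealing the difference of the keys.} Bob's verdict in step 3 depends on the differences between the keys, so we first show that these may be given to Eve. Consider step 1 on one pair, and let $E=K\oplus\tK$. Define $\phi_{t,e}$ as $\phi_t$, with the event $E=e$ added to both probabilities. Then $\phi_t=\sum_e\phi_{t,e}$ and $\|\phi_{t,e}\|\leq2\Pr[t,E=e]$. In particular $\|\phi_{t,0}\|\le\|\phi_t\|+2\Pr[t,E\ne0]$. By \eqref{eq:single},
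\begin{equation}\label{eq:delta}
\sum_{t\text{ accepting}}\ \sum_e\|\phi_{t,e}\|\leq\frac Am+\eta+4\Pr[\text{accept},E\neq0]\leq\frac{A+4}m+\eta=:\delta .
\end{equation}

\emph{A dual form of the bound.} Let $\Omega$ be the set of all records $(u,v,x,y)$ of one pair, and let $V\subseteq\mathbb R^\Omega$ be the linear space of time-ordered functions. For each triple $\tau=(t,e,\kappa)$ with $t$ accepting, \eqref{eq:law} provides a vector $\chi_\tau\in\mathbb R^\Omega$, depending only on the protocol, such that
\[
\phi_{t,e}(\kappa,z,w)=\langle\chi_\tau,Q_{z,w}\rangle .
\]
Here $Q_{z,w}$ is $Q$ with $z$ and $w$ fixed. Let $P$ be a system, and for each $\tau$ let $\Gamma_\tau\in V$ satisfy $|\Gamma_\tau|\leq P$ pointwise. Then $Q_{\pm1,\tau}=(P\pm\Gamma_\tau)/2$ defines an extension of $P$, so \eqref{eq:delta} implies $\sum_\tau\langle\chi_\tau,\Gamma_\tau\rangle\leq\delta$. By linear programming duality,
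\[
\max\{\langle\chi_\tau,\Gamma\rangle:\Gamma\in V,\ |\Gamma|\leq P\}=\min\{\langle|\psi|,P\rangle:\psi\in\chi_\tau+V^\perp\},
\]
where $|\psi|$ is the pointwise absolute value. Hence
\[
\max_P\ \min_{(\psi_\tau)}\ \sum_\tau\langle|\psi_\tau|,P\rangle\leq\delta .
\]
The systems form a compact convex set and the families $(\psi_\tau)$ form an affine space. The objective is continuous, linear in $P$ and convex in $(\psi_\tau)$. By the minimax theorem \cite{Sion} the two optimisations can be exchanged. So for every $\delta'>\delta$ there are vectors $\psi_\tau\in\chi_\tau+V^\perp$ such that $\Psi=\sum_\tau|\psi_\tau|$ satisfies
\begin{equation}\label{eq:certificate}
\langle\Psi,P\rangle\leq\delta'\qquad\text{for every system $P$ of one pair.}
\end{equation}

\emph{Multiplying the bounds.} Now let $P$ be any system of $d$ pairs and $Q$ an extension of it. If the records of all pairs but one are fixed, then $Q_{z,w}$ is an element of $V$ as a function of the remaining record. We may therefore replace the vectors $\chi$ by the vectors $\psi$ one factor at a time. For every $w$ this gives
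\[
\sum_z\bigl|\langle\chi_{\tau_1}\otimes\dots\otimes\chi_{\tau_d},Q_{z,w}\rangle\bigr|
=\sum_z\bigl|\langle\psi_{\tau_1}\otimes\dots\otimes\psi_{\tau_d},Q_{z,w}\rangle\bigr|
\leq\langle|\psi_{\tau_1}|\otimes\dots\otimes|\psi_{\tau_d}|,P\rangle .
\]
The sum of the right-hand side over $\tau_1,\dots,\tau_d$ is $\langle\Psi^{\otimes d},P\rangle$. With the other records fixed, $P$ is a system of the first pair multiplied by the marginal probability of those records. Applying \eqref{eq:certificate} to one pair after another gives $\langle\Psi^{\otimes d},P\rangle\leq\delta'^{\,d}$.

Let $K_1,\dots,K_d$ be Alice's keys from step 1 and let $K$ be their XOR. We have the identity
\[
\one[K=\kappa]-2^{-g}=\sum_{\kappa_1\oplus\dots\oplus\kappa_d=\kappa}\ \prod_{a=1}^d\bigl(\one[K_a=\kappa_a]-2^{-g}\bigr),
\]
as one sees by expanding the product for $d=2$ and iterating. Write $\mathbf t=(t_1,\dots,t_d)$ and $\mathbf e=(e_1,\dots,e_d)$, and put
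\[
\Phi_{\mathbf t,\mathbf e}(\kappa,z,w)=\Pr[\mathbf t,\mathbf e,K=\kappa,z|w]-2^{-g}\Pr[\mathbf t,\mathbf e,z|w].
\]
The pairs use independent public randomness. So by the identity, $\Phi_{\mathbf t,\mathbf e}(\kappa,z,w)$ is the sum of $\langle\bigotimes_a\chi_{(t_a,e_a,\kappa_a)},Q_{z,w}\rangle$ over $\kappa_1\oplus\dots\oplus\kappa_d=\kappa$. Letting $\delta'$ decrease to $\delta$, we conclude that
\begin{equation}\label{eq:product}
\sum_{\mathbf t\text{ accepting}}\ \sum_{\mathbf e}\|\Phi_{\mathbf t,\mathbf e}\|\leq\delta^d .
\end{equation}

\emph{The final comparison.} Fix the matrix of step 2, which only permutes the values of $\kappa$. Bob's verdict is then a function of $\mathbf e$. Let $\overline\Phi_{\mathbf t,\mathbf e}$ be the average of the shifts of $\Phi_{\mathbf t,\mathbf e}$ that keep the $\nu$ published bits fixed. For given $(\mathbf t,\mathbf e)$, the difference between the real and the ideal distribution of the published bits, the final key and $z$ is $\Phi_{\mathbf t,\mathbf e}-\overline\Phi_{\mathbf t,\mathbf e}$. Its norm is at most $2\|\Phi_{\mathbf t,\mathbf e}\|$. Sum over accepting $\mathbf t$ and over the values of $\mathbf e$ for which Bob accepts, and average over the matrix. By the triangle inequality and \eqref{eq:product}, the left-hand side of \eqref{eq:secrecy} is at most $\delta^d$.\qed

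\end{document}
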